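\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\XX}{\mathcal X}
\newcommand{\HT}{\mathbf H_\theta}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\zeroun}{\left]0,1\right[}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
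\numberwithin{equation}{section}

\begin{document}

\title{\sffamily A Sharp Transfer of the Calculus of Averaged Operators\\
from Hilbert Spaces to $\theta$-Hilbertian Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Hilbert space rules for compositions and convex combinations of averaged
and firmly nonexpansive operators are shown to hold in $\theta$-Hilbertian
spaces, at the cost of multiplying the final ratio $\alpha/(1-\alpha)$ by
$\cot^2(\pi\theta/4)$. This factor does not depend on the number of
operators and it is optimal over that class of spaces, which contains the
Lebesgue, Sobolev, and Schatten spaces of exponent $1<p<+\infty$. In $L^p$,
the best composition constant is identified through a scalar inequality. In
an arbitrary Banach space, either the elementary exponential bound for
compositions is exact, or a polynomial bound holds. An over-relaxed
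forward-backward algorithm for accretive operators in $\theta$-Hilbertian
spaces is derived.
\end{abstract}

\section{Introduction}

Averaged and firmly nonexpansive operators were studied in Banach spaces
from the outset \cite{Bail78,Bruc73,Bruc77}. However, the quantitative
calculus on which their use in splitting algorithms rests has been developed
in Hilbert spaces \cite{Cegi12,Comb15,Ogur02}.

\begin{definition}
Let $C$ be a nonempty convex subset of a real Banach space $\XX$, let
$T\colon C\to C$, and let $\alpha\in\zeroun$. Then $T$ is
\emph{$\alpha$-averaged} if $\Id+(T-\Id)/\alpha$ is nonexpansive, and
\emph{firmly nonexpansive} if
\begin{equation}\label{e:firm}
(\forall x,x'\in C)(\forall r\in[0,1])\quad
\|Tx-Tx'\|\leq\|(1-r)(x-x')+r(Tx-Tx')\|.
\end{equation}
\end{definition}

Set $\kappa(\alpha)=\alpha/(1-\alpha)$. In a Hilbert space, firmly
nonexpansive means $1/2$-averaged, and a composition of operators with
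averagedness constants $\alpha_1,\ldots,\alpha_m$ is $\alpha$-averaged, where
\begin{equation}\label{e:hilbert}
\kappa(\alpha)=\kappa(\alpha_1)+\cdots+\kappa(\alpha_m).
\end{equation}
This rule is due to Ogura and Yamada \cite{Ogur02} for $m=2$, in which case
it is tight \cite{Huan20}; see \cite{Cegi12,Comb15} for general $m$.
Combettes and Yamada \cite{Comb15} used it to enlarge the relaxation range
of fixed point methods, in particular that of the forward-backward
algorithm. Outside of Hilbert spaces, even in $L^p$, the only composition
constant of which we are aware is the one given by the triangle inequality,
\begin{equation}\label{e:psi}
\psi(\alpha_1,\ldots,\alpha_m)=1-\prod_{i=1}^m(1-\alpha_i).
\end{equation}
For $m$ operators with constant $1/2$, \eqref{e:hilbert} gives $\kappa=m$,
whereas \eqref{e:psi} gives $\kappa=2^m-1$. Moreover, \eqref{e:psi} says
nothing about resolvents of accretive operators, which are a priori only
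firmly nonexpansive.

Our main result (Theorem~\ref{t:main}) is that the whole Hilbert space
calculus remains valid in $\theta$-Hilbertian spaces, with their given
norms, once the final value of $\kappa$ is multiplied by
$\cot^2(\pi\theta/4)$. The factor is incurred only once, however many
compositions and convex combinations are nested. It is optimal over this
class of spaces, and optimal to within a factor $2$ if only averaged
operators are admitted as building blocks. For long compositions with equal
constants in $L^p$, we find the exact asymptotic factor, which has order
$\max\{p,p'\}$. We also characterize the Banach spaces in which
\eqref{e:psi} can be improved at all. Uniform convexity and uniform
smoothness do not suffice, even in dimension $2$. The last two sections
apply the main result to over-relaxed algorithms.

Throughout, $\XX\neq\{0\}$ is a real Banach space and $\pair{\cdot}{\cdot}$
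is its duality pairing. Complex spaces are also regarded as real ones. The
exponent conjugate to $p$ is $p'$. We fix $\theta\in\zeroun$ and set
\begin{equation}
\tau=\tan(\pi\theta/4)\in\zeroun.
\end{equation}

\section{Compositions and convex combinations in interpolation spaces}
\label{sec:2}

We begin by giving a name to the constants that the rules of
\cite[Propositions~2.2 and~2.5]{Comb15} would produce if $\XX$ were a
Hilbert space.

\begin{definition}\label{d:H}
Let $C\subset\XX$ be nonempty and convex. An operator from $C$ to $C$ has
\emph{Hilbert constant} $\alpha\in\zeroun$ if this follows from finitely
many applications of the following rules.
\begin{enumerate}
\item\label{d:Hi} An $\alpha$-averaged operator has Hilbert constant $\alpha$.
\item\label{d:Hii} A firmly nonexpansive operator has Hilbert constant $1/2$.
\item\label{d:Hiii} If $T_1$ and $T_2$ have Hilbert constants $\alpha_1$ and
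$\alpha_2$, then $T_2T_1$ has Hilbert constant $\alpha$, where
$\kappa(\alpha)=\kappa(\alpha_1)+\kappa(\alpha_2)$.
\item\label{d:Hiv} If $T_1,\ldots,T_m$ have Hilbert constants
$\alpha_1,\ldots,\alpha_m$, and if $\omega_1,\ldots,\omega_m$ are strictly
positive with sum $1$, then $\sum_j\omega_jT_j$ has Hilbert constant
$\sum_j\omega_j\alpha_j$.
\end{enumerate}
\end{definition}

Next, we describe the spaces. Let $\Omega=\{z\in\mathbb C\mid 0<\re z<1\}$,
let $\mu$ be the harmonic measure of the point $\theta$ on $\partial\Omega$,
and let $\mathcal A$ be the algebra of bounded continuous functions on
$\overline\Omega$ which are holomorphic in $\Omega$. Thus,
$g(\theta)=\int g\,d\mu$ for every $g\in\mathcal A$.

\begin{definition}\label{d:class}
Let $E$ be a complex Banach space. For every $z\in\partial\Omega$, let
$\XX_z$ be a vector subspace of $E$ with a complex norm $\|\cdot\|_z$, which
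derives from a scalar product when $\re z=1$. Let $\mathcal F$ be a vector
space of functions $F\colon\overline\Omega\to E$ which are holomorphic in
$\Omega$, satisfy $F(z)\in\XX_z$ on $\partial\Omega$, and are such that
$z\mapsto\|F(z)\|_z$ is in $L^2(\mu)$. Suppose that
$\mathcal A\mathcal F\subset\mathcal F$. If
\begin{equation}\label{e:norm}
\|x\|^2=\inf\bigg\{\int_{\partial\Omega}\|F(z)\|_z^2\,d\mu(z)
~\bigg|~F\in\mathcal F,\;F(\theta)=x\bigg\}
\end{equation}
defines a complete norm on $\{F(\theta)\mid F\in\mathcal F\}$, this space is
called a \emph{strip space}. We denote by $\HT$ the smallest class of real
Banach spaces which contains the strip spaces and is stable under linear
isometries, closed subspaces, quotients, and ultraproducts.
\end{definition}

\begin{remark}\label{r:ex}
Every complex interpolation space $[\XX_0,\mathcal H]_\theta$ between a
Banach space and a Hilbert space is a strip space; formula \eqref{e:norm}
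follows from \cite[Lemma~4.3.2]{Berg76}. Hence, for $1<p<+\infty$,
$p\neq 2$, the class $\HT$ with $\theta=2/\max\{p,p'\}$ contains $L^p$, the
Schatten class $S^p$, and their subspaces and quotients, for instance the
Sobolev spaces $W^{k,p}$. Every superreflexive Banach lattice belongs to
some $\HT$ after renorming \cite{Pisi79}. Finally, $\HT$ contains the
$\theta$-Hilbertian spaces of \cite{Pisi10}, which are defined through
interpolation of families: by \cite[Theorem~7.1]{Pisi10}, they are
subquotients of ultraproducts of spaces for which the Hilbertian part of the
boundary is an arc.
\end{remark}

Nonlinear operators on $\XX$ cannot be interpolated, since they need not act
on the spaces $\XX_z$. We shall interpolate instead a scalar matrix which
records how a Hilbert constant was obtained.

\begin{definition}\label{d:net}
A \emph{network of resistance} $\kappa>0$ consists of weights
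$w_1,\ldots,w_n>0$ and of convex combinations $v,y_1,\ldots,y_n$, with fixed
coefficients, of vector variables $u,a_1,\ldots,a_n$, subject to two
conditions. First, for every real-valued convex function $f$ on a real
vector space and all values of the variables,
\begin{equation}\label{e:N1}
f(v)-f(u)\leq\sum_{k=1}^nw_k\big(f(a_k)-f(y_k)\big).
\end{equation}
Second, for all values of the variables in a real pre-Hilbert space,
\begin{equation}\label{e:N2}
\|v\|^2-\|u\|^2+\frac1\kappa\|u-v\|^2\leq
\sum_{k=1}^nw_k\big(\|a_k\|^2-\|y_k\|^2\big).
\end{equation}
The network \emph{represents} $T\colon C\to C$ if, for all $x$ and $x'$ in
$C$, there exist $a_1,\ldots,a_n$ in $\XX$ such that, with $u=x-x'$, we have
$v=Tx-Tx'$ and $\|a_k\|\leq\|y_k\|$ for every $k$.
\end{definition}

\begin{lemma}\label{l:1}
Suppose that $T$ has Hilbert constant $\alpha$. Then $T$ is represented by
networks with resistances arbitrarily close to $\kappa(\alpha)$.
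\end{lemma}
\begin{proof}
We go through the rules of Definition~\ref{d:H}. For the first two, we use
the identity
$\|(1-r)u+ra\|^2=(1-r)\|u\|^2+r\|a\|^2-r(1-r)\|u-a\|^2$, which holds in
pre-Hilbert spaces.

\ref{d:Hi}: Take $n=1$, $v=(1-\alpha)u+\alpha a_1$, $y_1=u$, and
$w_1=\alpha$. Convexity gives \eqref{e:N1}, and \eqref{e:N2} is an equality
for $\kappa=\kappa(\alpha)$. If $T=(1-\alpha)\Id+\alpha R$ with $R$
nonexpansive, the choice $a_1=Rx-Rx'$ shows that $T$ is represented.

\ref{d:Hii}: Fix $r\in\zeroun$ and take $n=1$, $v=a_1$, $y_1=(1-r)u+ra_1$,
and $w_1=1/(1-r)$. Convexity gives \eqref{e:N1}, and \eqref{e:N2} is an
equality for $\kappa=1/r$. By \eqref{e:firm}, this network represents every
firmly nonexpansive operator.

\ref{d:Hiii}: Take networks of resistances $\kappa_1$ and $\kappa_2$ which
represent $T_1$ and $T_2$, with disjoint sets of variables $a_k$. Substitute
the output $v_1$ of the first for the variable $u$ of the second, and add
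the inequalities. Since
\begin{equation}
\frac{\|u-v_1\|^2}{\kappa_1}+\frac{\|v_1-v_2\|^2}{\kappa_2}\geq
\frac{\|u-v_2\|^2}{\kappa_1+\kappa_2},
\end{equation}
we obtain a network of resistance $\kappa_1+\kappa_2$ which represents
$T_2T_1$.

\ref{d:Hiv}: Take networks of resistances $\kappa(\alpha_j)$ which represent
the operators $T_j$, with a common variable $u$ and disjoint sets of
variables $a_k$. Set $v=\sum_j\omega_jv_j$ and multiply the weights of the
$j$th network by $\omega_j$. Then \eqref{e:N1} follows from convexity. With
$d_j=v_j-u$, the left-hand side of \eqref{e:N2} for the $j$th network is
$2\pair{u}{d_j}+\|d_j\|^2/\alpha_j$. By Cauchy--Schwarz,
$\sum_j\omega_j\|d_j\|^2/\alpha_j\geq
\|\sum_j\omega_jd_j\|^2/\sum_j\omega_j\alpha_j$. We thus obtain a network of
resistance $\kappa(\sum_j\omega_j\alpha_j)$ which represents
$\sum_j\omega_jT_j$.

By induction, for every $r\in\zeroun$, $T$ is represented by a network whose
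resistance is computed as in Definition~\ref{d:H}, with $1/(1+r)$ in place
of $1/2$ in \ref{d:Hii}. This resistance tends to $\kappa(\alpha)$ as
$r\uparrow 1$.
\end{proof}

\begin{lemma}\label{l:2}
Let $\XX\in\HT$, consider a network of resistance $\kappa$, and set
$\sigma=\tau^2/\kappa$. Then, for all $u,a_1,\ldots,a_n$ in $\XX$,
\begin{equation}\label{e:key}
\frac{\|v+\sigma(v-u)\|^2}{1+\sigma}+\sum_{k=1}^nw_k\|y_k\|^2\leq
\frac{\|u\|^2}{1+\sigma}+\sum_{k=1}^nw_k\|a_k\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The vectors on the left-hand side are fixed real linear combinations of
those on the right-hand side. The property therefore passes to subspaces and
ultraproducts. It also passes to quotients, since we can lift
$u,a_1,\ldots,a_n$ with almost the same norms. We may thus assume that $\XX$
is a strip space.

Write $v=(1-c)u+c\sum_kq_ka_k$, where $c\in[0,1]$ and $(q_k)$ is a
probability vector. Taking $u\neq0$ and $a_1=\cdots=a_n=0$ in \eqref{e:N2}
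gives $(1-c)^2-1+c^2/\kappa\leq 0$. Hence $c\leq2\kappa$. Now set
\begin{equation}
\zeta\colon\overline\Omega\to\mathbb C\colon z\mapsto
\frac{(1+\tau^2)\cos(\pi z/2)-(1-\tau^2)}{2\kappa}.
\end{equation}
Since $\cos(\pi\theta/2)=(1-\tau^2)/(1+\tau^2)$, we have
\begin{equation}\label{e:zeta}
\begin{cases}
\zeta(\theta)=0;\\
\zeta(z)\in[\sigma,+\infty[\,,&\text{if}\;\;\re z=0;\\
2\re\zeta(z)-\sigma=-1/\kappa,&\text{if}\;\;\re z=1.
\end{cases}
\end{equation}
Moreover, $\re\cos(\pi z/2)\geq0$ on $\overline\Omega$, so that
$\re(1+c\zeta)\geq1-c(1-\tau^2)/(2\kappa)\geq\tau^2$. Consequently,
$b=1/(1+c\zeta)$ belongs to $\mathcal A$.

Let $A_0,\ldots,A_n$ be functions in $\mathcal F$ such that $A_0(\theta)=u$
and $A_k(\theta)=a_k$ for $k\geq1$. Define the following elements of
$\mathcal F$:
\begin{equation}
\overline A=\sum_{k=1}^nq_kA_k,\quad U=bA_0+(1-b)\overline A,\quad
V=(1-c)U+c\overline A,\quad W=U-V,
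\end{equation}
as well as $Y_0=A_0-(1+\sigma)W$ and, for $k\geq1$,
$Y_k=y_k(U,A_1,\ldots,A_n)$. We have $W=c(U-\overline A)$ and
$(1+c\zeta)U=A_0+c\zeta\overline A$. Hence $A_0=U+\zeta W$ and
\begin{equation}\label{e:line}
U=V+W,\quad A_0=V+(1+\zeta)W,\quad Y_0=V+(\zeta-\sigma)W.
\end{equation}
Since $\zeta(\theta)=0$, we get $U(\theta)=u$, $Y_k(\theta)=y_k$ for
$k\geq1$, and $Y_0(\theta)=v+\sigma(v-u)$. We claim that, at every
$z\in\partial\Omega$,
\begin{equation}\label{e:bdry}
\frac{\|Y_0\|_z^2-\|A_0\|_z^2}{1+\sigma}\leq
\sum_{k=1}^nw_k\big(\|A_k\|_z^2-\|Y_k\|_z^2\big),
\end{equation}
where all functions are evaluated at $z$.

Suppose that $\re z=0$. By \eqref{e:zeta}, $\zeta-\sigma\geq0$ and
$1+\zeta\geq1$. The slope of the convex function $s\mapsto\|V+sW\|_z^2$ over
$[\zeta-\sigma,1+\zeta]$ is therefore at least its slope over $[0,1]$. In
view of \eqref{e:line}, the left-hand side of \eqref{e:bdry} is at most
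$\|V\|_z^2-\|U\|_z^2$. Thus, \eqref{e:bdry} follows from \eqref{e:N1}.

Suppose that $\re z=1$. Since $A_0-Y_0=(1+\sigma)W$ and
$A_0+Y_0=U+V+(2\zeta-\sigma)W$, \eqref{e:zeta} yields
\begin{equation}
\frac{\|Y_0\|_z^2-\|A_0\|_z^2}{1+\sigma}
=-\re\pair{W}{U+V+(2\zeta-\sigma)W}_z
=\|V\|_z^2-\|U\|_z^2+\frac1\kappa\|W\|_z^2.
\end{equation}
Thus, \eqref{e:bdry} follows from \eqref{e:N2}.

Integrating \eqref{e:bdry} and using \eqref{e:norm}, we see that the
left-hand side of \eqref{e:key} is at most
$\int\big(\|A_0\|_z^2/(1+\sigma)+\sum_kw_k\|A_k\|_z^2\big)d\mu$. It remains
to take the infimum over $A_0,\ldots,A_n$.
\end{proof}

We can now establish the transfer theorem.

\begin{theorem}\label{t:main}
Let $\XX\in\HT$, let $C\subset\XX$ be nonempty and convex, and suppose that
$T\colon C\to C$ has Hilbert constant $\alpha$. Then $T$ is
$\alpha_\theta$-averaged, where
\begin{equation}\label{e:main}
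\frac{\alpha_\theta}{1-\alpha_\theta}=
\cot^2\Big(\frac{\pi\theta}4\Big)\,\frac{\alpha}{1-\alpha},
\quad\text{i.e.,}\quad
\frac1{\alpha_\theta}=1+\tau^2\Big(\frac1\alpha-1\Big).
\end{equation}
\end{theorem}
\begin{proof}
Take a network of resistance $\kappa$ which represents $T$, and let $x$ and
$x'$ be in $C$. Set $u=x-x'$ and $v=Tx-Tx'$, and choose $a_1,\ldots,a_n$ as
in Definition~\ref{d:net}. Since $\|a_k\|\leq\|y_k\|$, Lemma~\ref{l:2} gives
$\|u+(1+\tau^2/\kappa)(v-u)\|\leq\|u\|$. By Lemma~\ref{l:1}, we can let
$\kappa\to\kappa(\alpha)$.
\end{proof}

Let us write $v\perp h$ if $\|v+bh\|\geq\|v\|$ for every $b\in\RR$. For
$t>0$, we shall encounter repeatedly the property
\begin{equation}\label{e:G}
(\forall v,h\in\XX)\quad v\perp h\;\;\Rightarrow\;\;\|v-th\|\leq\|v+h\|.
\end{equation}
If $t\leq1$, it holds as soon as every firmly nonexpansive operator on $\XX$
is $1/(1+t)$-averaged. Indeed, if $0\neq v\perp h$, the Hahn--Banach theorem
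provides a norm-one projection $P$ onto $\RR v$ such that $Ph=0$. Every
norm-one projection is firmly nonexpansive, and $((1+t)P-t\Id)(v+h)=v-th$.

\begin{corollary}\label{c:1}
Let $\XX\in\HT$. Then the following hold:
\begin{enumerate}
\item\label{c:1i} A composition of operators with averagedness constants
$\alpha_1,\ldots,\alpha_m$ is $\alpha$-averaged, where
$\kappa(\alpha)=\cot^2(\pi\theta/4)\sum_{i=1}^m\kappa(\alpha_i)$.
\item\label{c:1ii} Every firmly nonexpansive operator is
$\cos^2(\pi\theta/4)$-averaged.
\item\label{c:1iii} $\XX$ is uniformly convex and uniformly smooth.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:1i}--\ref{c:1ii}: These are special cases of Theorem~\ref{t:main}.

\ref{c:1iii}: This is classical for interpolation spaces; here is an
argument which covers $\HT$. Since $\HT$ is stable under ultrapowers, it is
enough to show that its members are strictly convex and smooth (see
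\cite{Akso90}). By \ref{c:1ii}, \eqref{e:G} holds with $t=\tau^2$. If
$[v,v+h]$ were a maximal nontrivial segment in the unit sphere, we would
have $v\perp h$ and $\|v-th\|>1=\|v+h\|$. If the norm were not smooth at
$v\neq0$, there would exist $h$ such that its directional derivative at $v$
is zero along $h$ and strictly positive along $-h$. Then $v\perp h$, and
\eqref{e:G} would fail for small positive multiples of $h$.
\end{proof}

\begin{remark}
In the limiting case $\theta=1$, \eqref{e:main} reads $\alpha_\theta=\alpha$
and we recover \cite[Propositions~2.2 and~2.5]{Comb15}. The proof of
Lemma~\ref{l:2} is an instance of Stein's method of analytic families
\cite{Stei56}. Compositions in uniformly convex spaces have been studied by
means of strong nonexpansiveness \cite{Bruc77} and of power-type
inequalities \cite{Berd21}. These notions yield asymptotic regularity, but
they do not make the over-relaxed operators nonexpansive. For the
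expectation operator on $L^p$, the existence of some averagedness constant
is a lemma from Bourgain's symmetrization argument; see
\cite[Section~10.4]{Odon14}.
\end{remark}

\section{Optimality of the constants}\label{sec:3}

Call $(x_0,\ldots,x_m)\in\XX^{m+1}$ an
\emph{$(\alpha_1,\ldots,\alpha_m)$-chain} if
\begin{equation}
(\forall i\in\{1,\ldots,m\})\quad
\|x_i-(1-\alpha_i)x_{i-1}\|\leq\alpha_i\|x_{i-1}\|.
\end{equation}
When $\alpha_i$-averaged operators $T_i$ are applied successively to two
points, the differences form such a chain. Conversely, every chain satisfies
$x_i=T_ix_{i-1}$ with $T_i=(1-\alpha_i)\Id+\alpha_iR_i$, where $R_i$ is a
linear operator of norm and rank at most $1$. Hence, the best averagedness
constant for the compositions $T_m\cdots T_1$ in $\XX$ is the smallest
$\alpha$ such that every chain satisfies
$\|x_m-(1-\alpha)x_0\|\leq\alpha\|x_0\|$. We denote it by
$\phi_\XX(\alpha_1,\ldots,\alpha_m)$. We always have $\phi_\XX\leq\psi$.

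Our first task is to show that the factor $\tau^{-2}$ of
Theorem~\ref{t:main} cannot be lowered.

\begin{proposition}\label{p:sharp}
The following hold:
\begin{enumerate}
\item\label{p:sharpi} For every $t>\tau^2$, there exist a strip space of
complex dimension $2$ and a norm-one projection on it which is not
$1/(1+t)$-averaged.
\item\label{p:sharpii} Suppose that
$\kappa(\phi_\XX(\alpha,\alpha))\leq2K\kappa(\alpha)$ for every
$\XX\in\HT$ and every $\alpha\in\zeroun$. Then $K\geq(1+\tau^{-2})/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:sharpi}: The function $z\mapsto\tan(\pi z/4)$ maps $\overline\Omega$
into the closed right half of the unit disc, and the line $\re z=1$ into the
unit circle. Choose $\delta\in\zeroun$ so small that
\begin{equation}
\rho\colon z\mapsto\frac{\tan(\pi z/4)+\delta}{1+\delta\tan(\pi z/4)}
\end{equation}
satisfies $\rho(\theta)^2<t$. On $\overline\Omega$ we have
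$\re\rho\geq\delta/4$ and $|\rho|\leq1$, with $|\rho|=1$ when $\re z=1$.
Hence $g=1/(\rho+1/\rho)$ belongs to $\mathcal A$, has positive real part,
is bounded away from $0$, and is real when $\re z=1$. Set
$k=\sqrt{2g}\in\mathcal A$. For $\varepsilon>0$, define linear forms and
norms on $\mathbb C^2$ by
\begin{equation}
\ell_z(\xi,\eta)=e^{-\varepsilon^2g(z)}\xi-
\frac{\varepsilon k(z)}{\rho(z)^2}\eta,\qquad
\|(\xi,\eta)\|_z=
\begin{cases}
\max\{|\xi|,|\ell_z(\xi,\eta)|\},&\text{if}\;\re z=0;\\
\sqrt{|\xi|^2+|\eta|^2},&\text{if}\;\re z=1.
\end{cases}
\end{equation}
These norms are equivalent to the Euclidean one uniformly in $z$. Thus,
$\mathcal F=\mathcal A^2$ defines a strip space $\XX$. Below, the
$O(\varepsilon^4)$ terms are uniform in $z$.

At every boundary point, the form $(\xi,\eta)\mapsto\xi$ has norm at most
$1$, and $\ell_z$ has norm at most $1+O(\varepsilon^4)$. Indeed, when
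$\re z=1$, the squared norm of $\ell_z$ is
$e^{-2\varepsilon^2g}+2\varepsilon^2g$. Integrating against $\mu$, we obtain,
for every $x=(\xi,\eta)\in\XX$,
\begin{equation}\label{e:dual}
|\xi|\leq\|x\|\quad\text{and}\quad
|\ell_\theta(x)|\leq\big(1+O(\varepsilon^4)\big)\|x\|.
\end{equation}
The vector $v=(1,0)$ has norm $1$ at every boundary point. Hence $\|v\|=1$
and $P\colon(\xi,\eta)\mapsto(\xi,0)$ has norm $1$. Now set
$F=(1,\varepsilon k)$ and $h=(0,\varepsilon k(\theta))$. Since
$g(1+\rho^{-2})=1/\rho$, we have
\begin{equation}
\ell_z(F(z))=1+\varepsilon^2\big(g(z)-2/\rho(z)\big)+O(\varepsilon^4).
\end{equation}
As $\re(1/\rho)>0$ and $\re g>0$, it follows that
$\|F(z)\|_z^2\leq1+2\varepsilon^2\re g(z)+O(\varepsilon^4)$ on both boundary
lines. Together with \eqref{e:dual}, this gives
\begin{equation}\label{e:gap}
\|v+h\|\leq1+\varepsilon^2g(\theta)+O(\varepsilon^4),\quad
\|v-th\|\geq1+\varepsilon^2g(\theta)\Big(\frac{2t}{\rho(\theta)^2}-1\Big)
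-O(\varepsilon^4).
\end{equation}
For $\varepsilon$ small, $\|((1+t)P-t\Id)(v+h)\|=\|v-th\|>\|v+h\|$.

\ref{p:sharpii}: We use the same space, and set $u=v+h$ and $y=v-th$. By
Corollary~\ref{c:1}\ref{c:1iii}, every $x'\neq0$ has a unique norming
functional $j(x')$ of norm $1$. Set
$\Delta(x,x')=1-\pair{x}{j(x')}/\|x\|\geq0$. For unit vectors $x$ and $x'$
and for $c\in\RR$,
\begin{equation}\label{e:exp}
\|(1+s)(1-cs)x'-sx\|=1+s\big(\Delta(x,x')-c\big)+o(s)
\quad\text{as}\;s\downarrow0.
\end{equation}
Put $\Delta_1=\Delta(u,v)$ and $\Delta_2=\Delta(v,y)$, and let
$c_i>\Delta_i$. For $s$ small and $\alpha=1/(1+s)$, \eqref{e:exp} shows that
$u/\|u\|$, $(1-c_1s)v$, $(1-c_1s)(1-c_2s)y/\|y\|$ form an
$(\alpha,\alpha)$-chain. The assumption and \eqref{e:exp}, with $s/(2K)$ in
place of $s$, yield $\Delta(u,y)\leq2K(c_1+c_2)$. Therefore
$\Delta(u,y)\leq2K(\Delta_1+\Delta_2)$.

On the other hand, $\Delta_1=1-1/\|u\|$. This number is strictly positive by
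strict convexity, and it is $O(\varepsilon^2)$ by \eqref{e:gap}. Applying
$j(y)$ to $v=(tu+y)/(1+t)$ and using $\|y\|\geq\|u\|$, we get
$(1-\Delta_1)(1-\Delta_2)\geq1-t\Delta(u,y)/(1+t)$. Thus,
$\Delta(u,y)\geq(1+1/t)(1-\Delta_1)(\Delta_1+\Delta_2)$. We conclude by
letting $\varepsilon\downarrow0$ and then $t\downarrow\tau^2$.
\end{proof}

Proposition~\ref{p:sharp} concerns the class $\HT$ as a whole, and
particular spaces may have better constants. In $L^p$, they can be
determined.

\begin{proposition}\label{p:Lp}
Let $1<p<+\infty$ and let $\XX$ be a real $L^p$ space of dimension at least
$2$. For $\alpha\in\zeroun$ and $(a,b)\in\RR^2$, set
$G_\alpha(a,b)=\alpha|a+(b-a)/\alpha|^p+(1-\alpha)|a|^p-|b|^p$. Then the
following hold:
\begin{enumerate}
\item\label{p:Lpi} $\phi_\XX(\alpha_1,\ldots,\alpha_m)\leq\alpha$ if and only
if
\begin{equation}\label{e:scalar}
(\forall(s_0,\ldots,s_m)\in\RR^{m+1})\quad
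G_\alpha(s_0,s_m)\leq\sum_{i=1}^mG_{\alpha_i}(s_{i-1},s_i).
\end{equation}
\item\label{p:Lpii} Let $\beta\in\zeroun$ and let $\phi_m$ be the value of
$\phi_\XX$ at $(\beta,\ldots,\beta)\in\zeroun^m$. Then
\begin{equation}
\lim_{m\to+\infty}\frac{\kappa(\phi_m)}{m\,\kappa(\beta)}=c_p,
\quad\text{where}\quad
c_p=\frac{p'}2\sup_{s\in\RR\smallsetminus\{1\}}
\frac{|s|^p-1-p(s-1)}{(|s|^{p/2}\sign s-1)^2}.
\end{equation}
Moreover, $\max\{p,p'\}/2\leq c_p\leq pp'$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:Lpi}: For scalars or vectors, set
$E_\alpha(x,x')=\alpha(\|x+(x'-x)/\alpha\|^p-\|x\|^p)$. Chains are
characterized by $E_{\alpha_i}(x_{i-1},x_i)\leq0$ for every $i$. Since
$G_\alpha(a,b)=E_\alpha(a,b)+|a|^p-|b|^p$, we may replace $G$ by $E$ in
\eqref{e:scalar}. Sufficiency then follows by integration.

For necessity, note that $\XX$ contains $\RR^2$ with the $\ell^p$ norm. Fix
$s_0,\ldots,s_m$ and $\eta>0$, and set $r_0=0$,
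$r_i=r_{i-1}+E_{\alpha_i}(s_{i-1},s_i)+\eta$, and
$x_i=(1-\varepsilon^pr_i/p,\varepsilon s_i)$. For every $\gamma\in\zeroun$,
\begin{equation}
E_\gamma(x_i,x_j)=\varepsilon^p\big(E_\gamma(s_i,s_j)-r_j+r_i\big)
+O(\varepsilon^{2p})\quad\text{as}\;\varepsilon\downarrow0.
\end{equation}
Thus, $(x_i)$ is a chain for $\varepsilon$ small, and
$E_\alpha(x_0,x_m)\leq0$ gives $E_\alpha(s_0,s_m)\leq r_m$. Now let
$\eta\downarrow0$.

\ref{p:Lpii}: Set $Ma=|a|^{p/2}\sign a$, $Q(a,b)=(2/p')(Ma-Mb)^2$, and
$D(a,b)=|a|^p-|b|^p-p|b|^{p-1}(\sign b)(a-b)$. By homogeneity,
$c_p=\sup_{a\neq b}D(a,b)/Q(a,b)$. Homogeneity, a Taylor expansion at $a=b$,
and compactness show that, for $a\neq b$, both $D(a,b)$ and $Q(a,b)$ are
comparable to $(|b|+|a-b|)^{p-2}(a-b)^2$, with constants depending only on
$p$. In addition,
\begin{equation}
G_\alpha(a,b)=(1-\alpha)D(a,b)+\alpha D\big(b+(b-a)/\kappa(\alpha),b\big).
\end{equation}
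We derive two facts from this identity. First, $G_\beta$ is comparable to
$Q$, and $\kappa(\beta)G_\beta(a,b)/Q(a,b)\to1$ as $b/a\to1$. Second, as
$\alpha\uparrow1$, the last term is
$O(\kappa(\alpha)^{-\min\{p,2\}})D(a,b)$, and hence
\begin{equation}\label{e:unif1}
\kappa(\alpha)G_\alpha(a,b)/D(a,b)\to1\quad\text{uniformly for}\;a\neq b.
\end{equation}
Let $W_m(a,b)$ be the infimum of $\sum_{i=1}^mG_\beta(s_{i-1},s_i)$ subject
to $s_0=a$ and $s_m=b$. We claim that, as $m\to+\infty$,
\begin{equation}\label{e:unif2}
m\kappa(\beta)W_m(a,b)/Q(a,b)\to1\quad\text{uniformly for}\;a\neq b.
\end{equation}
We may assume that $|Ma-Mb|=1$. Fix $\varepsilon\in\left]0,1/4\right[$ and
call the step $i$ regular if $|Ms_{i-1}|\geq\varepsilon$. If the points
$Ms_i$ are equally spaced, each regular step costs
$(1+o(1))Q(a,b)/(m^2\kappa(\beta))$. There are at most $2\varepsilon m+1$
other steps, each of cost $O(m^{-2})$. This gives the upper estimate in
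\eqref{e:unif2}.

For the lower estimate, consider a sequence of total cost $O(1/m)$. Then
$|Ms_i-Ms_{i-1}|=O(m^{-1/2})$, so that $s_i/s_{i-1}\to1$ uniformly over the
regular steps. The intervals with endpoints $Ms_{i-1}$ and $Ms_i$ cover the
interval between $Ma$ and $Mb$. For $m$ large, those of the irregular steps
lie in $[-2\varepsilon,2\varepsilon]$, and the others therefore have total
length at least $1-4\varepsilon$. By Cauchy--Schwarz, the cost is at least
$(1-o(1))(1-4\varepsilon)^2Q(a,b)/(m\kappa(\beta))$. This proves
\eqref{e:unif2}.

Now let $c>0$ and define $\alpha$ by $\kappa(\alpha)=cm\kappa(\beta)$. By
\eqref{e:unif1} and \eqref{e:unif2}, for $m$ large, the inequality
$G_\alpha\leq W_m$ holds if $c>c_p$ and fails if $c<c_p$. The limit follows
from \ref{p:Lpi}. The choices $s=0$ and $s\to+\infty$ give the lower bound
on $c_p$. The upper bound follows from
\begin{equation}
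D(a,b)\leq D(a,b)+D(b,a)=p(a-b)\big(|a|^{p-1}\sign a-|b|^{p-1}\sign b\big)
\leq2p(Ma-Mb)^2,
\end{equation}
where we have used
$2|ab|^{p/2}\leq|a|\,|b|^{p-1}+|b|\,|a|^{p-1}\leq|a|^p+|b|^p$.
\end{proof}

The last result of this section describes what can happen in an arbitrary
space.

\begin{theorem}\label{t:dich}
For a real Banach space $\XX$, the following are equivalent:
\begin{enumerate}
\item\label{t:di} $\phi_\XX(\alpha_1,\ldots,\alpha_m)<
\psi(\alpha_1,\ldots,\alpha_m)$ for some $m$ and some
$(\alpha_i)_{1\leq i\leq m}\in\zeroun^m$.
\item\label{t:dii} Property \eqref{e:G} holds for some $t\in\left]0,1\right]$.
\item\label{t:diii} There exists $\alpha\in\zeroun$ such that every firmly
nonexpansive operator on $\XX$ is $\alpha$-averaged.
\item\label{t:div} There exist $c>0$ and $\gamma>0$ such that, for every $m$
and every $(\alpha_i)_{1\leq i\leq m}\in\zeroun^m$,
$1-\phi_\XX(\alpha_1,\ldots,\alpha_m)\geq cm^{-\gamma}\min_i(1-\alpha_i)$.
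\end{enumerate}
\end{theorem}
\begin{proof}
We have already observed that \ref{t:diii}$\Rightarrow$\ref{t:dii}. Taking
$\alpha_i\equiv1/2$ and $m$ large gives \ref{t:div}$\Rightarrow$\ref{t:di}.

\ref{t:di}$\Rightarrow$\ref{t:dii}: Denote the two sides of \ref{t:di} by
$\alpha$ and $\psi$, and set $\eta=\psi/\alpha-1>0$ and $K=1+m/\alpha$. Let
$v\perp h$ with $h\neq0$. The function $g\colon b\mapsto\|v+bh\|-\|v\|$ is
convex and nonnegative, and $g(0)=0$. Fix $c>g(1)$ and choose $b_-<0$ and
$b_+>1$ such that $g(b_\pm)=c$. The vectors $u=v+b_+h$ and $y=v+b_-h$ have
norm $N=\|v\|+c$. Set $x_0=z_0=u$ and
\begin{equation}
x_i=(1-\alpha_i)x_{i-1}+\alpha_i\frac{\|x_{i-1}\|}Ny,\qquad
z_i=(1-\alpha_i)z_{i-1}+\alpha_iy.
\end{equation}
Then $(x_i)$ is a chain. Since $z_i\in[u,y]$, we have
$N-c\leq\|z_i\|\leq N$. Hence $\|x_i-z_i\|\leq\|x_{i-1}-z_{i-1}\|+c$, and
$\|x_m-z_m\|\leq mc$. As $z_m=(1-\psi)u+\psi y$, we obtain
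\begin{equation}
\|y+\eta(y-u)\|=\frac{\|z_m-(1-\alpha)u\|}\alpha\leq N+\frac{mc}\alpha.
\end{equation}
The vector on the left is $v+bh$ for some $b\leq-\eta$. Therefore
$g(-\eta)\leq Kc$ and, by convexity, $g(-t)\leq c$ for
$t=\min\{1,\eta/K\}$. Letting $c\downarrow g(1)$ gives \eqref{e:G}.

From now on, assume \ref{t:dii}. Set $f=\|\cdot\|^2$ and $t'=t/200$. Given
$v^*\in\partial f(v)$, write $D(x,v)=f(x)-f(v)-\pair{x-v}{v^*}$. We first
show that, for every choice of $v^*$,
\begin{equation}\label{e:B}
(\forall v,h\in\XX)\quad D(v-t'h,v)\leq D(v+h,v).
\end{equation}
This is clear if $v=0$, so assume that $\|v\|=1$. Set $s=\pair{h}{v^*}/2$,
$h_0=h-sv$, and $q\colon b\mapsto\|v+bh_0\|^2-1$. Then $v\perp h_0$, $q$ is
convex and nonnegative, $q(0)=0$, and $q(-tb)\leq q(b)$ for every $b$.
Moreover, if $1+bs\neq0$,
\begin{equation}
D(v+bh,v)=b^2s^2+(1+bs)^2q\big(b/(1+bs)\big).
\end{equation}
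If $|s|\leq1/2$, it follows that
\begin{equation}
D(v-t'h,v)\leq s^2+\frac94q(-2t')\leq s^2+\frac{27}{800}q(-2t/3)
\leq s^2+\frac14q(2/3)\leq D(v+h,v).
\end{equation}
If $|s|>1/2$, then $D(v+h,v)\geq\max\{1/4,\|h\|^2-4\|h\|\}$, while
$D(v-t'h,v)\leq4t'\|h\|+t'^2\|h\|^2$. The latter bound is at most $1/4$ if
$\|h\|\leq8$, and at most $\|h\|^2/2\leq\|h\|^2-4\|h\|$ otherwise. This
proves \eqref{e:B}.

\ref{t:dii}$\Rightarrow$\ref{t:diii}: Let $T$ be firmly nonexpansive, and
set $v=Tx-Tx'$ and $h=x-x'-v$. By \eqref{e:firm}, the directional derivative
of $f$ at $v$ along $h$ is nonnegative. Hence $\pair{h}{v^*}\geq0$ for some
$v^*\in\partial f(v)$, and \eqref{e:B} gives $f(v-t'h)\leq f(v+h)$. Thus,
$T$ is $1/(1+t')$-averaged.

\ref{t:dii}$\Rightarrow$\ref{t:div}: Fix a subgradient at every point and
set $L=1+1/t'$. We have
$D(x,z)=D(x,y)+D(y,z)+\pair{x-y}{y^*-z^*}$. Replacing $x$ by $y-t'(x-y)$ and
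using $D\geq0$ and \eqref{e:B}, we get
$t'\pair{x-y}{y^*-z^*}\leq D(x,y)+D(y,z)$. Hence
\begin{equation}\label{e:tri}
D(x,z)\leq L\big(D(x,y)+D(y,z)\big).
\end{equation}
In a chain, $x_i=(1-\alpha_i)x_{i-1}+\alpha_ia_i$ with
$f(a_i)\leq f(x_{i-1})$, and therefore
\begin{equation}
f(x_{i-1})-f(x_i)\geq(1-\alpha_i)D(x_{i-1},x_i)+\alpha_iD(a_i,x_i)
\geq(1-\alpha_i)D(x_{i-1},x_i).
\end{equation}
Summing and applying \eqref{e:tri} dyadically gives
$f(x_0)-f(x_m)\geq\nu D(x_0,x_m)$, where
$\nu=L^{-\lceil\log_2m\rceil}\min_i(1-\alpha_i)$. Set $\sigma=\nu/L\leq t'$
and $h=x_0-x_m$. Since $f(x_0)\geq f(x_m)$, we have
$-\pair{h}{x_m^*}\leq D(x_0,x_m)$. By convexity and \eqref{e:B},
$D(x_m-\sigma h,x_m)\leq(\sigma/t')D(x_0,x_m)$. Altogether,
$f(x_m-\sigma h)\leq f(x_m)+\sigma LD(x_0,x_m)\leq f(x_0)$. We conclude that
$\phi_\XX(\alpha_1,\ldots,\alpha_m)\leq1/(1+\sigma)\leq1-\sigma/2$.
\end{proof}

\begin{remark}
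Let $q>2$ and equip $\RR^2$ with the Day--James norm, which equals the
$\ell^q$ norm where $\xi\eta\geq0$ and the Euclidean norm where
$\xi\eta\leq0$. This plane is uniformly convex and uniformly smooth, and it
tends to the Euclidean plane as $q\downarrow2$. For every $t>0$,
\eqref{e:G} fails with $v=(1,0)$, $h=(0,b)$, and $b>0$ small. By
Theorem~\ref{t:dich}, $\phi_\XX=\psi$ for all values of the arguments. Thus,
Theorem~\ref{t:main} does not extend to all uniformly convex and uniformly
smooth spaces. Inequalities akin to \eqref{e:B} appear in the study of the
approximate symmetry of Bregman distances \cite{Kind18}.
\end{remark}

\section{Algorithms}\label{sec:4}

Theorem~\ref{t:main} makes over-relaxation available in fixed point
iterations. We shall combine it with the following known facts, in which $J$
is the normalized duality mapping.

\begin{lemma}\label{l:known}
Let $\XX$ be uniformly convex and uniformly smooth, and let
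$R\colon\XX\to\XX$ be nonexpansive. Then the following hold:
\begin{enumerate}
\item\label{l:ki} {\rm\cite{Comi14,Reic79}} Suppose that
$\Fix R\neq\varnothing$ and that $x_{n+1}=x_n+\mu_n(Rx_n-x_n)$, where
$\mu_n\in\zeroun$. Let $d$ be the distance from $x_0$ to $\Fix R$, and set
$s_n=\sum_{k<n}\mu_k(1-\mu_k)$. Then $\|Rx_n-x_n\|\leq2d/\sqrt{\pi s_n}$ for
$n\geq1$. If $s_n\to+\infty$, then $(x_n)_{n\in\NN}$ converges weakly to a
point in $\Fix R$.
\item\label{l:kii} {\rm\cite{Reic79}} Suppose that $x_{n+1}=Q_nx_n$, where
the operators $Q_n\colon\XX\to\XX$ are nonexpansive and have common fixed
points $z$ and $z'$. Then $(\pair{x_n}{J(z-z')})_{n\in\NN}$ converges.
\item\label{l:kiii} {\rm\cite{Brow68}} If $x_n\rightharpoonup x$ and
$Rx_n-x_n\to0$, then $x\in\Fix R$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{p:rate}
Let $\XX\in\HT$, suppose that $T\colon\XX\to\XX$ has Hilbert constant
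$\alpha$ and a fixed point, and set $\Lambda=1+\tau^2(1/\alpha-1)$. Let
$x_0\in\XX$, let $d$ be its distance to $\Fix T$ and, for every $n\in\NN$,
let $\lambda_n\in\left]0,\Lambda\right[$ and set
$x_{n+1}=x_n+\lambda_n(Tx_n-x_n)$. Then
\begin{equation}
(\forall n\geq1)\quad\|Tx_n-x_n\|\leq
\frac{2d}{\sqrt{\pi\sum_{k<n}\lambda_k(\Lambda-\lambda_k)}}.
\end{equation}
If $\sum_{n\in\NN}\lambda_n(\Lambda-\lambda_n)=+\infty$, then
$(x_n)_{n\in\NN}$ converges weakly to a point in $\Fix T$.
\end{proposition}
\begin{proof}
By Theorem~\ref{t:main}, $R=\Id+\Lambda(T-\Id)$ is nonexpansive. In view of
Corollary~\ref{c:1}\ref{c:1iii}, we can apply
Lemma~\ref{l:known}\ref{l:ki} with $\mu_n=\lambda_n/\Lambda$.
\end{proof}

\begin{remark}
Proposition~\ref{p:rate} applies to the string-averaging operators of
\cite[Proposition~3.1]{Comb15}. If $T$ is a composition of $m$ operators,
each firmly nonexpansive or $1/2$-averaged, then $\Lambda=1+\tau^2/m$ and
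$\|T^{n+1}x_0-T^nx_0\|\leq(2d/\tau)\sqrt{m/(\pi n)}$. For $1/2$-averaged
factors, the same argument based on \eqref{e:psi} gives
$2d\sqrt{(2^m-1)/(\pi n)}$.
\end{remark}

We now allow for iteration-dependent operators and for errors, as in
\cite[Theorem~3.5]{Comb15}.

\begin{theorem}\label{t:alg}
Let $\XX\in\HT$, $\varepsilon\in\left]0,1/2\right[$, and $x_0\in\XX$. For
every $n\in\NN$, suppose that $T_n\colon\XX\to\XX$ has Hilbert constant
$\alpha_n$, set $\Lambda_n=1+\tau^2(1/\alpha_n-1)$, let
$\lambda_n\in[\varepsilon\Lambda_n,(1-\varepsilon)\Lambda_n]$, let
$e_n\in\XX$, and set
\begin{equation}
x_{n+1}=x_n+\lambda_n(T_nx_n+e_n-x_n).
\end{equation}
Suppose that $S=\bigcap_{n\in\NN}\Fix T_n\neq\varnothing$ and that
$\sum_{n\in\NN}\lambda_n\|e_n\|<+\infty$. Then the following hold:
\begin{enumerate}
\item\label{t:algi} $(x_n)_{n\in\NN}$ is bounded and $T_nx_n-x_n\to0$.
\item\label{t:algii} If every weak sequential cluster point of
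$(x_n)_{n\in\NN}$ lies in $S$, then $(x_n)_{n\in\NN}$ converges weakly to a
point in $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $R_n=\Id+\Lambda_n(T_n-\Id)$, $\mu_n=\lambda_n/\Lambda_n$, and
$Q_n=(1-\mu_n)\Id+\mu_nR_n$. By Theorem~\ref{t:main}, $R_n$ and $Q_n$ are
nonexpansive. Moreover, $x_{n+1}=Q_nx_n+\lambda_ne_n$.

\ref{t:algi}: Let $z\in S$. Since
$\|x_{n+1}-z\|\leq\|x_n-z\|+\lambda_n\|e_n\|$, the sequence
$(\|x_n-z\|)_{n\in\NN}$ converges, and $(\|Q_nx_n-z\|)_{n\in\NN}$ has the
same limit. As $\|R_nx_n-z\|\leq\|x_n-z\|$ and
$\mu_n\in[\varepsilon,1-\varepsilon]$, uniform convexity forces
$R_nx_n-x_n\to0$. The claim follows since $\Lambda_n\geq1$.

\ref{t:algii}: Let $z$ and $z'$ be weak sequential cluster points. For
$k\in\NN$, set $x^k_k=x_k$ and $x^k_{n+1}=Q_nx^k_n$ for $n\geq k$. Then
$\sup_{n\geq k}\|x_n-x_n^k\|\leq\sum_{j\geq k}\lambda_j\|e_j\|$, which tends
to $0$ as $k\to+\infty$. By Lemma~\ref{l:known}\ref{l:kii},
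$(\pair{x_n^k}{J(z-z')})_{n\geq k}$ converges for every $k$. Hence
$(\pair{x_n}{J(z-z')})_{n\in\NN}$ converges, and
$\|z-z'\|^2=\pair{z-z'}{J(z-z')}=0$. Since $\XX$ is reflexive and
$(x_n)_{n\in\NN}$ is bounded, weak convergence follows.
\end{proof}

\section{Application to forward-backward splitting}

An operator $A\colon\XX\to2^\XX$ is accretive if
$\|y-y'\|\leq\|y-y'+s(w-w')\|$ whenever $w\in Ay$, $w'\in Ay'$, and $s>0$.
It is $m$-accretive if, in addition, $\Id+\gamma A$ is surjective for every
$\gamma>0$. In this case, the resolvents $J_{\gamma A}=(\Id+\gamma A)^{-1}$
are defined on $\XX$ and firmly nonexpansive \cite{Bruc77}. The operator $B$
of the forward step will be such that $\Id-2\beta B$ is nonexpansive. In a
Hilbert space, this means precisely that $B$ is $\beta$-cocoercive.

\begin{proposition}\label{p:fb}
Let $\XX\in\HT$, $\beta>0$, $\varepsilon\in\left]0,\min\{1/2,\beta\}\right[$,
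and $x_0\in\XX$. Let $A$ be $m$-accretive, let $B\colon\XX\to\XX$ be such
that $\Id-2\beta B$ is nonexpansive, and suppose that
$\zer(A+B)\neq\varnothing$. Let $(a_n)_{n\in\NN}$ and $(b_n)_{n\in\NN}$ be
absolutely summable sequences in $\XX$. For every $n\in\NN$, let
\begin{equation}\label{e:range}
\gamma_n\in[\varepsilon,2\beta-\varepsilon]\quad\text{and}\quad
\lambda_n\in\bigg[\varepsilon,\;1+\tan^2\Big(\frac{\pi\theta}4\Big)
\Big(1-\frac{\gamma_n}{2\beta}\Big)-\varepsilon\bigg],
\end{equation}
and set
\begin{equation}
x_{n+1}=x_n+\lambda_n\Big(J_{\gamma_nA}\big(x_n-\gamma_n(Bx_n+b_n)\big)
+a_n-x_n\Big).
\end{equation}
Then $J_{\gamma_nA}(x_n-\gamma_nBx_n)-x_n\to0$ and $(x_n)_{n\in\NN}$
converges weakly to a point in $\zer(A+B)$.
\end{proposition}
\begin{proof}
For $\gamma\in\left]0,2\beta\right[$, set
$T^\gamma=J_{\gamma A}(\Id-\gamma B)$. Then $\Fix T^\gamma=\zer(A+B)$. Since
$\Id-\gamma B$ is $\gamma/(2\beta)$-averaged, $T^\gamma$ has a Hilbert
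constant $\alpha$ given by $\kappa(\alpha)=1+\gamma/(2\beta-\gamma)$, i.e.,
$1/\alpha-1=1-\gamma/(2\beta)$. The iteration is therefore that of
Theorem~\ref{t:alg}, with $T_n=T^{\gamma_n}$, $\Lambda_n\in[1,2]$,
$\|e_n\|\leq\|a_n\|+2\beta\|b_n\|$, and $\varepsilon/2$ in place of
$\varepsilon$. Set $y_n=T_nx_n$. By Theorem~\ref{t:alg}\ref{t:algi},
$y_n-x_n\to0$. Furthermore, $(x_n-y_n)/\gamma_n-Bx_n\in Ay_n$, and hence
\begin{equation}
y_n=J_{\varepsilon A}\Big(y_n+\frac\varepsilon{\gamma_n}(x_n-y_n)
-\varepsilon Bx_n\Big).
\end{equation}
Since $J_{\varepsilon A}$ is nonexpansive,
$\|y_n-T^\varepsilon x_n\|\leq\|y_n-x_n\|$. Thus,
$T^\varepsilon x_n-x_n\to0$. By Lemma~\ref{l:known}\ref{l:kiii}, every weak
sequential cluster point of $(x_n)_{n\in\NN}$ lies in $\zer(A+B)$, and
Theorem~\ref{t:alg}\ref{t:algii} applies.
\end{proof}

\begin{remark}
The forward-backward method for accretive operators is analyzed in
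\cite{Lope12} with relaxation parameters not exceeding $1$. In
\eqref{e:range}, every step size $\gamma\in\left]0,2\beta\right[$ admits
relaxations larger than $1$ once $\varepsilon$ is small enough. As
$\theta\uparrow1$ and $\varepsilon\downarrow0$, the upper bound tends to
$2-\gamma_n/(2\beta)$, which is the limiting Hilbert space bound of
\cite[Proposition~4.4]{Comb15}. Note that Proposition~\ref{p:sharp} concerns
averagedness constants. We do not claim that \eqref{e:range} is the largest
range on which the iterates converge.
\end{remark}

\end{document}
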